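# Exact Representation of Gaussian Mixtures by Mixed Membership Models with P + 2 Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mixed membership model of Marco et al. (2022), an observation in $\mathbb R^P$ is a random convex combination of $K$ dependent Gaussian features. We ask how many features are needed to reproduce a given Gaussian mixture exactly, when the distribution of the memberships is unrestricted. A parameter count suggests as many as $P(P+3)/2+1$. We show that $P+2$ always suffice, whatever the number of clusters and their covariances. One fixed set of features serves for all mixtures with parameters in a given compact set. For $L$ clusters with means in general position, the least number of features is $L$ when $L\le P+1$, and is $P+1$ or $P+2$ otherwise. Dependence is essential: with independent features, $L$ clusters in the plane can require $L$ features. The proof rests on a decomposition of any nondegenerate Gaussian vector into a bounded vector, radial noise and spherical noise.

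## 1 Introduction

A heterogeneous population can be described by clusters, with each individual drawn from one of them, or by features, with each individual a blend of them. For continuous data, Heller et al. (2008) blend the natural parameters of Gaussian distributions, while the normal compositional model (Stein, 2003) blends independent Gaussian vectors. Marco et al. (2022) let these vectors be dependent, and argue for the resulting model on grounds of expressivity. In their EEG study two features take the place of three clusters, and they state that their model contains that of Heller et al. This raises a quantitative question that does not seem to have been asked: *how many features does it take to reproduce $L$ clusters?*

The related literature concerns identifiability. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), but general location-scale mixtures are not (Teicher, 1960). Le et al. (2026) trace this failure to differential equations satisfied by the kernel on open parameter sets. Dharmawan and Chin (2026) prove identifiability for two independent scalar features with Beta memberships, and give a two-cluster mixture that matches five cumulants of the symmetric model.

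The closest work is that of Nguyen and Nguyen (2026), who characterize the identifiable compact supports of univariate mixtures. They show that stopped Brownian motion moves a mixing distribution onto an enclosing curve, a parabola in particular, without changing the mixture. This answers our question for $P=1$, and we take it as our starting point. Applied coordinate by coordinate, however, it only reaches diagonal covariances. The difficulty for $P\ge2$ is to match all $P(P+1)/2$ covariance entries of every cluster with about $P$ membership coordinates.

This manuscript makes three contributions: (i) the model saturates at $P+2$ features, where it contains every compactly supported Gaussian mixture; (ii) this bound is optimal to within one, and no saving over clustering is possible for $L\le P+1$ clusters in general position; and (iii) independent features do not saturate, while a two-cluster model of Heller et al. can need exactly $P+1$ dependent features. Section 2 states the main results. Section 3 treats the two competing models, and Section 4 discusses limitations. Proofs are in the Supplementary Material.

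## 2 Gaussian Mixtures and Their Feature Number

Let $f_1,\dots,f_K$ be jointly Gaussian vectors in $\mathbb R^P$, with means $\nu_k$ and cross-covariances $C^{(k,k')}$. Let $z=(Z_1,\dots,Z_K)$ have any distribution on the standard simplex, and let $\epsilon\sim\mathcal N(0,I)$. The features, $z$ and $\epsilon$ are independent. The mixed membership model is
$$y=\sum_{k=1}^K Z_kf_k+\sigma\epsilon,\qquad\sigma>0.\tag{1}$$
Thus $y\mid z\sim\mathcal N(\mu(z),\Sigma(z))$, where
$$\mu(z)=\sum_kZ_k\nu_k,\qquad\Sigma(z)=\sum_{k,k'}Z_kZ_{k'}C^{(k,k')}+\sigma^2I.$$

Write $S^P_{++}$ for the positive definite matrices. Let $\mathcal M_P$ be the class of mixtures
$$p_\Pi=\int\mathcal N(m,C)\,\Pi(dm,dC)$$
whose mixing distribution $\Pi$ has compact support in $\mathbb R^P\times S^P_{++}$. It contains all finite Gaussian mixtures and the marginal distribution of every model (1). The *feature number* $\kappa(p)$ is the least $K$ for which some model (1) has marginal distribution $p$.

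There are two obvious bounds. A mixture of $L$ clusters has $\kappa\le L$, by placing $z$ on the vertices. Also, $m+C^{1/2}\xi$ is linear in $(m,C^{1/2})$. Enclosing these parameters in a simplex, after subtracting a small $\sigma^2I$ from $C$, gives $\kappa\le P(P+3)/2+1$.

The second bound is sharp if $z$ may take only finitely many values. Identifiability of finite mixtures then forces each cluster to have parameters $(\mu(z),\Sigma(z))$ for some $z$. The attainable $L$-tuples are a polynomial image of $L(K-1)+O(1)$ variables, so they form a null set when $K\le P(P+3)/2$ and $L$ is large. Continuous memberships do much better.

### 2.1 Saturation through a Radial Decomposition

Throughout, $\chi\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_P)$ are independent of each other and of all other variables.

**Theorem 2.1.** *Let $\Theta\subset\mathbb R^P\times S^P_{++}$ be compact. For every sufficiently small $\theta>0$ there is $b<\infty$ with the following property. For each probability measure $\Pi$ on $\Theta$ there is a random pair $(X,\rho)$, with $X$ absolutely continuous, $|X|\le b$ and $0<\rho\le b$, such that*
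$$(1+\theta\chi)X+\rho\,\xi\ \sim\ p_\Pi.\tag{2}$$

Given $(X,\rho)$, the vector in (2) has covariance $\theta^2XX^\top+\rho^2I$. Hence a Gaussian distribution with arbitrary covariance is a compactly supported mixture of Gaussians whose covariances have at most two distinct eigenvalues.

Boundedness is the substance of the theorem. Without it one could take $\theta=0$ and $\rho$ constant. With it, that choice cannot even give a single Gaussian from a nonconstant $X$, by Cramér's (1936) decomposition theorem. Boundedness is also what turns $(X,\rho)$ into a membership vector.

**Theorem 2.2.** *For each compact $\Theta\subset\mathbb R^P\times S^P_{++}$ there are $\sigma>0$ and $P+2$ features*
$$f_k=(1+\theta\chi)\nu_k+s_k\xi,\qquad s_k\in\mathbb R,\tag{3}$$
*such that every $p_\Pi$ with $\Pi$ supported in $\Theta$ is the marginal distribution of (1) for some distribution of $z$. In particular, $\kappa(p)\le P+2$ for all $p\in\mathcal M_P$.*

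The joint covariance of the features (3) has rank at most $P+1$. In the notation of Marco et al., the model with $K=P+2$ features and $M=P+1$ eigenvectors therefore produces every marginal distribution that any larger $K$ and $M$ can produce. Additional structure lowers the bound.

**Proposition 2.3.** *Let $p_\Pi\in\mathcal M_P$.*

*(a) If some invertible $B$ makes $BCB^\top$ diagonal for all $(m,C)$ in the support of $\Pi$, then $\kappa(p_\Pi)\le P+1$.*

*(b) If a subspace of dimension $r\ge1$ contains $m-m'$ and the range of $C-C'$ for all $(m,C),(m',C')$ in the support of $\Pi$, then $\kappa(p_\Pi)\le r+2$.*

### 2.2 The Number of Features Needed for L Clusters

**Theorem 2.4.** *Let $p=\sum_{l=1}^L\pi_l\,\mathcal N(m_l,C_l)$, with $\pi_l>0$ and $C_l\in S^P_{++}$. In every representation (1) of $p$, each $m_l$ lies in the convex hull of $\nu_1,\dots,\nu_K$. Consequently, if the affine hull of the $m_l$ has dimension $\min(L-1,P)$, then*
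$$\min(L,P+1)\ \le\ \kappa(p)\ \le\ \min(L,P+2).$$
*The lower bound is attained when $L\le P+1$, and also under the condition of Proposition 2.3(a).*

Each of the first $P+1$ clusters thus costs one feature, and all further clusters together cost at most one more. For example, three clusters with non-collinear means are never exactly a two-feature model. The convex hull statement is a population counterpart of a finding in the breast cancer study of Marco et al., where the fitted feature means were more extreme than the cluster centroids.

### 2.3 Identifiability

Call the distribution of $(\mu(z),\Sigma(z))$ the *latent distribution* of the model. It is unchanged by label switching and by the rescaling of memberships described by Marco et al. Saturation produces an ambiguity beyond these two, at every parameter value.

**Corollary 2.5.** *If $K\ge P+2$, every $p\in\mathcal M_P$ has uncountably many representations with $K$ features whose latent distributions are mutually singular.*

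In this range, posterior consistency with unknown memberships cannot hold throughout the model unless the features or the membership distribution are restricted.

## 3 Case Studies

### 3.1 A Case Study on Independent Features

Setting the cross-covariances in (1) to zero gives the normal compositional model. Saturation then fails completely.

**Theorem 3.1.** *For all $P\ge2$ and $L\ge2$ there is a nonempty open set of covariances $(C_1,\dots,C_L)$ with the following property. For any means and any positive weights, every representation of $\sum_l\pi_l\,\mathcal N(m_l,C_l)$ with independent features has $K\ge L$.*

In the plane, these mixtures need $L$ independent features but at most four dependent ones.

### 3.2 A Case Study on Partial Membership through Natural Parameters

In the model of Heller et al. (2008), $y\mid z$ is Gaussian with precision $H(z)=\sum_lZ_lC_l^{-1}$ and mean $H(z)^{-1}\sum_lZ_lC_l^{-1}m_l$. Its marginal distribution lies in $\mathcal M_P$. By Theorem 2.2 it is therefore a special case of (1), with $P+2$ features. The containment fails in general if the number of features must equal the number of clusters.

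**Theorem 3.2.** *Let $p$ be the marginal distribution of this model with two clusters. Then $\kappa(p)\le P+1$. Equality holds if $Z_1$ has support $[0,1]$, $C_1-C_2$ is positive definite, $C_2^{-1}C_1$ has distinct eigenvalues, and none of its eigenvectors is orthogonal to $m_1-m_2$.*

## 4 Discussion

As exact descriptions of a population, dependent features are no more economical than clusters in general position until the number of clusters passes $P+1$. Beyond that point the saving is unbounded, and Theorem 3.1 shows that it is due to the cross-covariances.

Two limitations should be noted. First, the upper bounds use membership distributions that are not Dirichlet and need not include pure individuals. They do not conflict with identifiability results that make such assumptions. The lower bounds hold for every membership distribution.

Second, we have not decided between $P+1$ and $P+2$ for many clusters with general covariances. The spherical term cannot simply be dropped from (2). For bounded $X$, the vector $(1+\theta\chi)X$ gives a ball of small radius $r$ about the origin a probability of order at least $r$, whereas $p_\Pi$ gives it probability $O(r^P)$. Whether some other choice of $P+1$ features is universal remains open.

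## Supplementary Material

### S1 Preliminary Lemmas

We divide a Gaussian distribution by the factor $1+\theta\chi$ along each line through the origin. The result is a compactly supported signed measure, whose negative part is small and lies near the origin. Section S2.1 removes this negative part by passing it to successively smaller scales.

Fix $0<\theta<1$. For a finite signed measure $G$ on $\mathbb R$ or $\mathbb R^P$, let $\|G\|$ be its total variation and $D_rG$ its image under $x\mapsto rx$. We identify integrable functions with measures. Define
$$TG=\mathbb E\,[D_{1+\theta\chi}G],\qquad SG=\mathbb E\Big[\frac{1-R}{2}\,D_RG\Big],\qquad R=\frac{1-\theta^2\chi^2}{1+\theta^2\chi^2}.$$
Both operators are averages of dilations, so they commute. Since $0\le(1-R)/2\le\theta^2\chi^2$, we have $\|SG\|\le\theta^2\|G\|$. Let $\varphi_v$ be the $\mathcal N(0,v)$ density. We write $\tau=v-\theta^2x^2$, and functions of $x$ defined through $\tau$ are set to zero where $\tau\le0$.

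The first lemma is the stopping construction used by Nguyen and Nguyen (2026).

**Lemma S1.** *Let $v>\theta^2a^2$. Let $W$ be Brownian motion started at $a$, let $\zeta=\inf\{s:v-s=\theta^2W_s^2\}$, and let $H_{a,v}$ be the law of $W_\zeta$. Then $0<|W_\zeta|\le\sqrt v/\theta$ almost surely, and $TH_{a,v}=\mathcal N(a,v)$.*

*Proof.* Almost surely $W_v\ne0$, so $\zeta<v$ by continuity. Then $\theta^2W_\zeta^2=v-\zeta\in(0,v]$. By the strong Markov property, $W_v$ given the path up to $\zeta$ is $\mathcal N(W_\zeta,\theta^2W_\zeta^2)$. ∎

We will differentiate $H_{a,v}$ in $a$, so we need an explicit form for it. Put
$$k_{a,v}(x)=\frac{v-2\theta^2ax+\theta^2x^2}{\tau}\,\varphi_\tau(x-a).$$
This is the tangent approximation to the exit density. The next lemma is a version, for the parabola, of the integral equation behind the series of Durbin (1992). We give a direct proof.

**Lemma S2.** *For $v>\theta^2a^2$ we have $k_{a,v}=(I+S)H_{a,v}$, and hence $Tk_{a,v}=(I+S)\mathcal N(a,v)$.*

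*Proof.* Let $\Omega=\{(a,v):v>\theta^2a^2\}$. The heat kernel, extended by zero, is smooth away from the origin, and $(\tau,x-a)\ne(0,0)$ when $(a,v)\in\Omega$. Since $k_{a,v}(x)=(1+2\theta^2x\,\partial_a)\varphi_\tau(x-a)$, the function $k$ is smooth on $\Omega\times\mathbb R$ and satisfies $\partial_vk=\frac12\partial_a^2k$. For bounded continuous $f$, the function $u(a,v)=\int fk_{a,v}\,dx$ satisfies the same equation.

The map $w=(x-a)/\sqrt\tau$ has derivative $(v-\theta^2ax)\tau^{-3/2}>0$ and sends $\{\tau>0\}$ onto $\mathbb R$. Its inverse is
$$x(w)=\frac{a+w\sqrt{v(1+\theta^2w^2)-\theta^2a^2}}{1+\theta^2w^2}.$$
Changing variables gives $u(a,v)=\mathbb E[Jf(x(\chi))]$, where, at $x=x(\chi)$,
$$J=2-\frac{\tau}{v-\theta^2ax}=2-\frac{\sqrt\tau}{\sqrt\tau+\theta^2x\chi}.$$
Here $0<J<2$, because the numerator of $k$ equals $(v-\theta^2a^2)+\theta^2(x-a)^2>0$. Thus $u$ is bounded.

Let $(a,v)\to(a_0,\theta^2a_0^2)$ with $a_0\neq0$. If $a_0\chi>0$, then $x(\chi)\to a_0$, $\tau\to0$ and $J\to2$. If $a_0\chi<0$, then $x(\chi)\to Ra_0$ and $J\to2-(1-R^2)/(1-R)=1-R$. The sign of $\chi$ is independent of $R$, so
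$$u(a,v)\to f(a_0)+\mathbb E\big[\tfrac{1-R}2f(Ra_0)\big].$$
Optional stopping of the bounded local martingale $u(W_s,v-s)$, $s<\zeta$, now gives $u(a,v)=\int f\,d\big((I+S)H_{a,v}\big)$. The second claim follows from Lemma S1 and $TS=ST$. ∎

Polar coordinates will introduce a weight $x^n$ on each line.

**Lemma S3.** *Fix an even integer $n\ge0$ and $\Lambda\ge1$. There are $A$ and $\theta_0>0$ such that the following holds for $\theta\le\theta_0$. For $|a|\le\Lambda$ and $\Lambda^{-1}\le v\le\Lambda$ there are integrable functions $q_{a,v}\ge0$ and $e_{a,v}$, jointly measurable in $(a,v,x)$ and zero for $|x|\ge\sqrt v/\theta$, such that:*

1. *$T(q_{a,v}+e_{a,v})=x^n\varphi_v(x-a)$;*
2. *$\|e_{a,v}\|\le A\theta^2$, and $|e_{a,v}|\le A\theta^2q_{a,v}$ on $\{|x|\ge1\}$;*
3. *$q_{a',v'}\le Aq_{a,v}$ for any two admissible pairs with $v'\le v/2$.*

*Proof.* All implied constants depend only on $n$ and $\Lambda$, and $\theta$ is small in terms of these. Define
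$$q=\partial_s^n\Big[e^{sa+s^2v/2}\,k_{a+sv,v}\Big]_{s=0},\qquad e=\sum_{j\ge1}(-S)^jq.$$
By Lemma S2, $T$ maps the bracket to $(I+S)[e^{sx}\varphi_v(x-a)]$. Both brackets are smooth $L^1$-valued functions of $s$ near $0$, so
$$Tq=(I+S)[x^n\varphi_v(x-a)].\tag{4}$$
Since $q+e=(I+S)^{-1}q$, property 1 follows. The support claim holds because $|R|\le1$.

*Step 1: the size of $q$.* On $\{\tau>0\}$ put $\alpha=(v-\theta^2ax)/\tau$ and $u=sx\alpha$. Expanding the square in the exponent gives
$$e^{sa+s^2v/2}k_{a+sv,v}(x)=k_{a,v}(x)\,(1-\varepsilon_1u)\,e^{u-\varepsilon_2u^2/2},$$
where
$$\varepsilon_1=\frac{2\theta^2v}{\alpha(v-2\theta^2ax+\theta^2x^2)},\qquad\varepsilon_2=\frac{\theta^2v}{\tau\alpha^2}.$$
We have $|\theta^2ax|\le\theta\Lambda^{3/2}\le v/4$. Hence $\alpha\tau/v\in[3/4,5/4]$ and $v-2\theta^2ax+\theta^2x^2\in[v/2,5v/2]$. As $\tau\le v$, both $\varepsilon_i$ lie in $[0,6\theta^2]$. The $n$th derivative of $(1-\varepsilon_1u)e^{u-\varepsilon_2u^2/2}$ at $u=0$ is a polynomial in $(\varepsilon_1,\varepsilon_2)$ with constant term 1. Therefore
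$$q(x)=(1+O(\theta^2))\,(x\alpha)^nk_{a,v}(x)\asymp x^nh(x),\qquad h(x)=\tau^{-n-3/2}e^{-(x-a)^2/(2\tau)}.\tag{5}$$
Since $n$ is even, $q\ge0$. Taking total masses in (4) gives $\|q\|\lesssim1$, and so $\|e\|\lesssim\theta^2$.

*Step 2: the shape of $h$.* Fix a large $x_0=x_0(n,\Lambda)\ge4\Lambda$. Take $\theta$ so small that $\theta^2x_0^2\le1/(2\Lambda)$ and $(2n+3)\theta^2\le1/4$. Then
$$h\asymp1\ \text{ on }\{|x|\le x_0\},\qquad h(x)\gtrsim e^{-(x-a)^2/(2\tau)}\ \text{ on }\{\tau>0\}.\tag{6}$$
Let $\bar h(x)=|x|^{n+1}h(x)$. For $x\ge x_0$ with $\tau>0$,
$$(\log\bar h)'(x)\le\frac{n+1}x+\frac{(2n+3)\theta^2x-(x-a)}{\tau}\le\frac{n+1}x-\frac{x}{2\Lambda}<0.$$
The negative half-line is symmetric under $(x,a)\mapsto(-x,-a)$. Thus $\bar h$ is nonincreasing in $|x|$ on each half-line $\{\pm x\ge x_0\}$, and $\bar h\lesssim1$ everywhere.

*Step 3: property 2.* Almost surely $0<|R|<1$. We claim that
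$$\bar h(x/R)\lesssim e^{\chi^2/4}\,\bar h(x)\qquad\text{for }|x|\ge1.\tag{7}$$
Put $x'=x/R$. We may assume $\theta^2x'^2<v$, since otherwise the left side vanishes. If $|x|\le x_0$, then $\bar h(x)\gtrsim1$ and (7) holds. If $|x|>x_0$ and $R>0$, it holds by monotonicity. If $|x|>x_0$ and $R<0$, then
$$\chi^2=\frac{1-R}{\theta^2(1+R)}=\frac{(x'-x)^2}{\theta^2(x'^2-x^2)}\ge\frac{4x^2}{\tau}\ge\frac{2(x-a)^2}{\tau}.$$
So $e^{\chi^2/4}\bar h(x)\gtrsim1$ by (6), and (7) holds again.

By (5) and (7), for $|x|\ge1$,
$$|x|\,(Sq)(x)=\mathbb E\big[\tfrac{1-R}2\,|x/R|\,q(x/R)\big]\lesssim\theta^2\,\mathbb E[\chi^2e^{\chi^2/4}]\;|x|\,q(x).$$
The last expectation is finite, so $Sq\le A_1\theta^2q$ on $\{|x|\ge1\}$ for a constant $A_1$. The operator $S$ is positive, and the values of $Sg$ on this set depend only on the values of $g$ there. By induction, $S^jq\le(A_1\theta^2)^jq$ on $\{|x|\ge1\}$. Summing over $j$ completes property 2.

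*Step 4: property 3.* By (5) it suffices to show $h_{a',v'}\lesssim h_{a,v}$. For $|x|\le x_0$ this follows from (6). Let $|x|>x_0$ and $\tau'=v'-\theta^2x^2>0$. Then $\tau'\le\tau/2$, and $(x-a')^2\ge\frac12(x-a)^2+2$ because $x_0$ is large. Using (6) again,
$$h_{a',v'}(x)\le(\tau')^{-n-3/2}e^{-1/\tau'}\,e^{-(x-a)^2/(2\tau)}\lesssim h_{a,v}(x).\qquad∎$$

**Lemma S4.** *Let $P$ be odd and let $\Theta^*\subset\mathbb R^P\times S^P_{++}$ be compact. There are $A\ge1$ and $\theta_0>0$ such that the following holds for $\theta\le\theta_0$. There are absolutely continuous finite measures $Q_{m,C}\ge0$ and $E_{m,C}$ (signed) on $\{|x|\le A/\theta\}$, measurable in $(m,C)\in\Theta^*$, such that:*

1. *$T(Q_{m,C}+E_{m,C})=\mathcal N(m,C)$;*
2. *$\|E_{m,C}\|\le A\theta^2$, and $|E_{m,C}|\le A\theta^2Q_{m,C}$ on $\{|x|\ge1\}$;*
3. *$Q_{m',C'}\le AQ_{m,C}$ whenever $C'\preceq C/2$.*

*Proof.* For a unit vector $\omega$, the density of $\mathcal N(m,C)$ at $x\omega$ is $c\,\varphi_v(x-a)$, where
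$$v=(\omega^\top C^{-1}\omega)^{-1},\qquad a=v\,\omega^\top C^{-1}m,$$
and $c>0$ is continuous in $(m,C,\omega)$. By compactness, $|a|$, $v^{\pm1}$ and $c^{\pm1}$ are uniformly bounded. Since $n=P-1$ is even, polar coordinates give
$$\int f\,d\mathcal N(m,C)=\frac12\int_{|\omega|=1}c\int_{\mathbb R}f(x\omega)\,x^n\varphi_v(x-a)\,dx\,d\omega.$$
Define $Q_{m,C}$ and $E_{m,C}$ by replacing $x^n\varphi_v(x-a)$ with $q_{a,v}(x)$ and $e_{a,v}(x)$. The map $x\mapsto x\omega$ commutes with dilations, and $C'\preceq C/2$ implies $v'\le v/2$ for every $\omega$. All three properties follow by integrating those of Lemma S3 and enlarging $A$. ∎

### S2 Proofs

#### S2.1 Proof of Theorem 2.1

If $P$ is even, we append an independent standard normal coordinate and delete it at the end, which preserves the form (2). So assume $P$ is odd. After a change of scale, assume also that $C\succeq3I$ on $\Theta$.

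Apply Lemma S4 to
$$\Theta^*=\{(m,C-I):(m,C)\in\Theta\}\cup\{(m,C):|m|\le2,\ I\preceq C\preceq7I\}.$$
Set $\eta=1/(4A)$, and take $\theta\le\theta_0$ with $\theta^2\le1/8$ and $3A\theta^2\le\eta^2$. Let $\gamma=\mathcal N(0,2I)$, and put
$$UG=(TG)*\mathcal N(0,I)=\int\mathcal N(x,\theta^2xx^\top+I)\,G(dx).$$
Let $\mathcal G$ be the set of finite, positive, absolutely continuous measures on $\{|x|\le A/\theta\}$. Let $\mathcal B$ be the set of positive measures of mass at most 1 on $\{|x|\le1\}$.

*Step 1: one decomposition.* Consider a signed measure
$$F=\mathcal N(m,C)-\eta\int\mathcal N(m',C')\,\pi(dm',dC').$$
Assume that $C\succeq3I$ and $(m,C-I)\in\Theta^*$. Assume also that $\pi\ge0$ has mass at most 1, and that $(m',C'-I)\in\Theta^*$ and $C'-I\preceq(C-I)/2$ on its support. We claim that
$$F=UG+\eta(\gamma-\eta U\beta)\qquad\text{for some }G\in\mathcal G,\ \beta\in\mathcal B.\tag{8}$$
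Put
$$Q=Q_{m,C-I}-\eta\int Q_{m',C'-I}\,d\pi-\eta\,Q_{0,I},$$
and define $E$ by the same combination of the measures $E_{\cdot,\cdot}$. Property 1 gives $U(Q+E)=F-\eta\gamma$. Since $I\preceq(C-I)/2$, property 3 applies to both subtracted terms, and $Q\ge\frac12Q_{m,C-I}$. By properties 2 and 3,
$$|E|\le\tfrac32A\theta^2\,Q_{m,C-I}\le Q\ \text{ on }\{|x|\ge1\},\qquad\|E\|\le3A\theta^2\le\eta^2.$$
The negative part of $Q+E$ therefore lies in the unit ball and has mass at most $\eta^2$. Its Jordan decomposition has the form $Q+E=G-\eta^2\beta$, which proves (8).

Taking $\pi=0$, and averaging $Q$ and $E$ over $(m,C)\sim\Pi$ before the Jordan decomposition, we obtain
$$p_\Pi=UG_0+\eta F_0,\qquad F_0=\gamma-\eta U\beta_0,\qquad G_0\in\mathcal G,\ \beta_0\in\mathcal B.$$

*Step 2: the remainder reproduces itself.* Suppose $F_j=\gamma-\eta U\beta_j$ with $\beta_j\in\mathcal B$. Then
$$D_2F_j=\mathcal N(0,8I)-\eta\int\mathcal N(2x,\,4\theta^2xx^\top+4I)\,\beta_j(dx).$$
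For $|x|\le1$ we have $4\theta^2xx^\top+3I\preceq\frac72I$, so Step 1 applies to $D_2F_j$. It gives $G_{j+1}\in\mathcal G$ and $\beta_{j+1}\in\mathcal B$ with
$$F_j=D_{1/2}\,(UG_{j+1}+\eta F_{j+1}),\qquad F_{j+1}=\gamma-\eta U\beta_{j+1}.$$

*Step 3: summation.* By induction, for every $N$,
$$p_\Pi=\sum_{j=0}^N\eta^jD_{2^{-j}}UG_j+\eta^{N+1}D_{2^{-N}}F_N.$$
Since $\|F_N\|\le2$ and $\eta\le1/4$, the last term tends to zero in total variation. In particular, $\sum_j\eta^j\|G_j\|=1$. Give $(X,\rho)$ the distribution
$$\sum_{j\ge0}\eta^j\,(D_{2^{-j}}G_j)\otimes\delta_{2^{-j}}.$$
Then $X$ is absolutely continuous, $|X|\le A/\theta$ and $0<\rho\le1$. The law of $(1+\theta\chi)X+\rho\xi$ is $\sum_j\eta^jD_{2^{-j}}UG_j=p_\Pi$. ∎

#### S2.2 Proof of Theorem 2.2

Choose $\sigma>0$ with $C-\sigma^2I\succ0$ on $\Theta$, and apply Theorem 2.1 to the pairs $(m,C-\sigma^2I)$. Let $(\nu_k,s_k)$, $k=1,\dots,P+2$, be the vertices of a simplex in $\mathbb R^{P+1}$ containing $\{|x|\le b\}\times[0,b]$. These do not depend on $\Pi$. Let $z$ be the barycentric coordinates of $(X,\rho)$. With the features (3), $\sum_kZ_kf_k=(1+\theta\chi)X+\rho\xi$. Adding $\sigma\epsilon$ gives $p_\Pi$. ∎

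#### S2.3 Proof of Proposition 2.3

We use the following rule. If $y$ has the form (1), $B$ is a matrix, and $g$ is an independent Gaussian vector such that $\sigma B\epsilon+g$ is nondegenerate, then $By+g$ has the form (1) with the same $K$. Indeed, write $\sigma B\epsilon+g$ in distribution as an independent Gaussian sum $g_0+\sigma_0\epsilon_0$, with $\sigma_0$ small and $\epsilon_0$ standard normal, and use the features $Bf_k+g_0$. In particular, $\kappa$ is invariant under invertible affine maps.

(a) We may assume all covariances are diagonal. Take $\sigma$ and $\theta$ so small that $C_{ii}-\sigma^2>\theta^2m_i^2$ on the support of $\Pi$. Given $(m,C)\sim\Pi$, draw $X_i\sim H_{m_i,\,C_{ii}-\sigma^2}$ independently for $i=1,\dots,P$. By Lemma S1,
$$(I+\theta\operatorname{diag}(\xi))X+\sigma\epsilon\sim p_\Pi.$$
Enclose the bounded range of $X$ in a simplex with vertices $\nu_1,\dots,\nu_{P+1}$. Take $f_k=(I+\theta\operatorname{diag}(\xi))\nu_k$, and let $z$ be the barycentric coordinates of $X$.

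(b) Let the subspace be spanned by the first $r$ coordinates. In the corresponding block form, $m_2$, $C_{12}$ and $C_{22}$ are constant on the support of $\Pi$. So $p_\Pi$ is the law of $(y_1,0)+g$. Here $y_1$ is a mixture in $\mathcal M_r$ with parameters $(m_1,\,C_{11}-C_{12}C_{22}^{-1}C_{21})$, and $g=(C_{12}C_{22}^{-1}g_2,\ m_2+g_2)$ for an independent $g_2\sim\mathcal N(0,C_{22})$. Apply Theorem 2.2 to $y_1$, and then the rule above. ∎

#### S2.4 Proof of Theorem 2.4

For every $t\in\mathbb C^P$, the two descriptions of $p$ give
$$\Psi(t):=\sum_l\pi_l\,e^{t^\top m_l+t^\top C_lt/2}=\mathbb E\,e^{t^\top\mu(z)+t^\top\Sigma(z)t/2}.\tag{9}$$
Fix $u\in\mathbb R^P$ and take $t=\lambda(1+i)u$ with $\lambda>0$. The quadratic terms are purely imaginary, so the right side gives $|\Psi(t)|\le\exp(\lambda\max_ku^\top\nu_k)$. With $a=\max_lu^\top m_l$, the left side gives
$$e^{-\lambda(1+i)a}\,\Psi(t)=\sum_{l:\,u^\top m_l=a}\pi_l\,e^{i\lambda^2u^\top C_lu}+o(1)\qquad(\lambda\to\infty).$$
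The sum is a trigonometric polynomial in $\lambda^2$ with positive coefficients. Its mean square is positive, so it does not tend to zero. Hence $\max_lu^\top m_l\le\max_ku^\top\nu_k$ for every $u$, which is the convex hull statement.

It follows that $K-1$ is at least the dimension of the affine hull of the $m_l$. The remaining claims follow from $\kappa\le L$, Theorem 2.2 and Proposition 2.3(a). ∎

#### S2.5 Proof of Corollary 2.5

Let $P\ge2$. Section S2.2 gives a representation for every small $\theta$. In it, $\mu(z)=X\ne0$ almost surely, and $\Sigma(z)-\theta^2\mu(z)\mu(z)^\top$ is a multiple of $I$. A pair $(\mu,\Sigma)$ with $\mu\neq0$ satisfies this for at most one $\theta>0$, so the latent distributions are mutually singular.

For $P=1$, use Section S2.3(a) with $\sigma$ fixed. There $\mu(z)\ne0$ almost surely and $\Sigma(z)=\theta^2\mu(z)^2+\sigma^2$, which again determines $\theta$. In both cases, any remaining features receive membership zero. ∎

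#### S2.6 Proof of Theorem 3.1

In the plane of the first two coordinates, let $u_l$ be the unit vector at angle $\pi l/L$, and let $w_l$ be a unit vector perpendicular to it. Put
$$g_l(C)=u_l^\top Cu_l-L^2\,w_l^\top Cw_l.$$

A positive semidefinite $C$ has $g_l(C)>0$ for at most one $l$. To see this, let $s$ be the trace of its leading $2\times2$ block. If $g_l(C)>0$, then $w_l^\top Cw_l<s/L^2$. For $j\ne l$, the matrix $w_lw_l^\top+w_jw_j^\top$ has eigenvalues $1\pm|w_l^\top w_j|$ on the plane. Hence
$$w_l^\top Cw_l+w_j^\top Cw_j\ge(1-\cos(\pi/L))\,s\ge2s/L^2,$$
which rules out $g_j(C)>0$.

Take the open set on which $g_l(C_l)>0$ for all $l$. It contains the point $C_l=u_lu_l^\top+L^{-2}I$. Fix $l$ and put $t=\lambda(u_l+iLw_l)$ in (9), so that $\operatorname{Re}(t^\top Ct)=\lambda^2g_l(C)$. Only the $l$th term on the left grows faster than exponentially. Thus $|\Psi(t)|\ge e^{c\lambda^2}$ for some $c>0$ and all large $\lambda$.

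With independent features, $\Sigma(z)=\sum_kZ_k^2C^{(k,k)}+\sigma^2I$, and $g_l(I)<0$. If $g_l(C^{(k,k)})\le0$ for all $k$, the right side of (9) would have modulus at most $e^{O(\lambda)}$. So for each $l$ some feature has $g_l(C^{(k,k)})>0$. No feature serves two values of $l$, and therefore $K\ge L$. ∎

#### S2.7 Proof of Theorem 3.2

After an invertible affine map, $m_2=0$, $C_2=I$ and $C_1$ is diagonal. Given $Z_1=s$, the coordinates of $y$ are then independent, with
$$\text{mean }\ \frac{b_is}{1-c_is}\quad\text{and variance }\ \frac1{1-c_is},$$
where $c_i=1-1/(C_1)_{ii}$ and $b_i=(m_1)_i/(C_1)_{ii}$. Proposition 2.3(a) gives $\kappa(p)\le P+1$.

Under the additional hypotheses, the $c_i$ are distinct points of $(0,1)$ and every $b_i\ne0$. Suppose $p$ has a representation with $K\le P$. The feature means then lie in a hyperplane $\{x:u^\top x=d\}$ with $u\ne0$. So $u^\top y-d$ is a mixture of centered normal distributions, and is symmetric. Let $a(s)$ and $v(s)$ be its mean and variance given $Z_1=s$ in the model of Heller et al. Symmetry gives
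$$\mathbb E\big[\sinh(\lambda a(Z_1))\,e^{\lambda^2v(Z_1)/2}\big]=0\qquad\text{for all }\lambda>0.\tag{10}$$

The function $v$ is strictly increasing on $[0,1]$. The rational function $a$ has a pole at $1/c_i$ whenever $u_i\ne0$, so it is not identically zero. Choose $0<s_0<s_1<s_2<1$ such that $a$ has one sign, say positive, on $[s_0,1)$.

In (10), the range $[s_0,1]$ contributes at least $c\,e^{\lambda^2v(s_1)/2}$ for $\lambda\ge1$, with $c>0$, because $[s_1,s_2]$ has positive probability. The range $[0,s_0)$ contributes at most $e^{O(\lambda)+\lambda^2v(s_0)/2}$ in absolute value. This contradicts (10) for large $\lambda$. ∎
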